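# How many copies of $A$ does a backward model for the Lanczos algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen showed that the coefficients computed by $k$ steps of inexact Lanczos on a symmetric matrix $A$ are exact for a matrix near the direct sum of $k+1$ copies of $A$. Here "near" means within the rounding level times a polynomial in $k$. We ask how far the number of copies can be reduced. Let $V$ hold the normalized Lanczos vectors of a run that does not break down, and fix $\theta\in(0,1)$; our polynomials may depend on $\theta$. We prove that (i) if the eigenvalues of $A$ are simple and no two are near each other, then every model with at most $\|V\|^2-1-\theta$ copies has an error of at least half the smallest gap, and (ii) for every $A$, any number of copies that is at least $\|V\|^2+\theta$ suffices. Examples show that both thresholds are optimal. In particular, two copies suffice while $\|V^TV-I\|\le1/2$, whereas one copy can fail once semiorthogonality is lost.

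## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric. From a starting vector, $k$ steps of the Lanczos algorithm generate a tridiagonal matrix $T_k$, a final coefficient $\beta_k$, and $k+1$ Lanczos vectors. Let $V=[\bar v_1,\dots,\bar v_{k+1}]$ hold these vectors, scaled to unit length. In exact arithmetic $\|V\|=1$. In finite precision arithmetic orthogonality is lost, converged Ritz values are repeated, and $\|V\|^2$ can be as large as $k+1$.

Paige [Pai76, Pai80] explained the loss of orthogonality in terms of the convergence of Ritz pairs. Greenbaum [Gre89] showed that $T_k$ is the exact output for a larger matrix whose eigenvalues cluster around those of $A$. Paige later gave a model of dimension $n+k$ [Pai10], but it contains $T_k$ as a block, so its eigenvalues need not all be near those of $A$.

Chen [Che26] recently found a model with a particularly simple form. If the arithmetic has accuracy $\varepsilon$, then $T_k$ and $\beta_k$ are the exact output for
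$$
\bigl(I_{k+1}\otimes A+\Delta,\ e_1\otimes\bar v_1\bigr),\qquad \|\Delta\|\le \operatorname{poly}(k)\,\varepsilon\|A\|,
$$
with no assumption on the spectrum. The model gains a copy of $A$ at every step, whatever the run does. In Chen's numerical example it has 31 copies, although the loss of orthogonality is only about $1.1$. Sinha [Sin26] adapted the construction to block Lanczos. Knyazev [Kny26] reduced $\|\Delta\|$ by a constant factor and proved lower bounds on $\|\Delta\|$ that hold for any number of copies. Their constructions also use about $k$ copies.

Some links between repeated Ritz values and the size of $V$ are known. Paige [Pai80] showed that the squared norms of the Ritz vectors in a separated cluster of $r$ Ritz values add up to about $r$. Knyazev [Kny26, §5.2] showed that a converged cluster of size $r$ at a simple eigenvalue fills $r$ copies in Chen's model and is amplified by $\sqrt r$, provided that its localization and tail defects are small. These results describe a given cluster. To our knowledge, the least number of copies over all models has not been determined.

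### 1.1. Aim and organization

Let $\eta_m$ be the infimum of $\|\Delta\|$ over symmetric $\Delta$ for which exact Lanczos on $(I_m\otimes A+\Delta,\ e_1\otimes\bar v_1)$ returns the computed $T_k$ and $\beta_k$. If there is no such $\Delta$, let $\eta_m=\infty$. As in [Che26], a model is not required to reproduce the computed vectors.

We locate the value of $m$ at which $\eta_m$ falls to the rounding level. Consider a run that does not break down, and fix $\theta\in(0,1)$. The polynomials below depend only on $\theta$.

1. **Lower bound (Theorem 4.3).** If $A$ has simple eigenvalues with smallest gap $\gamma\ge\operatorname{poly}(k)\,\varepsilon\|A\|$, then
$$m\le\|V\|^2-1-\theta\quad\Longrightarrow\quad\eta_m\ge\gamma/2 .$$
2. **Matching model (Theorem 5.5).** For every symmetric $A$,
$$m\ge\|V\|^2+\theta\quad\Longrightarrow\quad\eta_m\le\operatorname{poly}(k)\,\varepsilon\|A\| .$$
3. **Optimality (Section 6.1).** The first statement is false for $\theta=0$, and the second is false for every $\theta<0$.
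4. **Worst case (Section 6.2).** About $k/\log(1/\varepsilon)$ copies can be necessary even if every $\beta_j$ is at least a fixed small multiple of $\|A\|$. For such runs, $O(1+k/\log(1/\varepsilon))$ copies suffice when $\varepsilon$ is below a fixed inverse polynomial in $k$.

The degree of the polynomial in the second statement is $O(1/\theta)$, and we do not optimize it. All results, including the examples, are in Chen's model of arithmetic.

Section 2 recalls that model and the facts we use from [Che26]. Section 3 shows that each computed Lanczos vector has nearly the same spectral measure as its counterpart in Chen's construction, which is how $\|V\|$ enters both bounds. Sections 4 and 5 prove the two bounds, and Section 6 gives the examples.

### 1.2. Notation

Following [Che26], $x\lesssim_k y$ means $x\le Ck^dy$ for constants $C$ and $d$. These are absolute, except that they may depend on $\theta$ where $\theta$ appears. They never depend on $n$ or $A$.

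We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $[X,Y]=XY-YX$, and $\operatorname{col}$ for vertical stacking. For a set $\mathcal U$ of eigenvalues of $A$, the spectral projector is $P_{\mathcal U}$. We put $\hat A=I_{k+1}\otimes A$ and $\hat P_{\mathcal U}=I_{k+1}\otimes P_{\mathcal U}$.

## 2. Setup

### 2.1. The computed recurrence

The algorithm normalizes the starting vector to get $v_1$, sets $\beta_0v_0=0$, and for $j=1,\dots,k$ computes
$$
u_j=\operatorname{fl}(Av_j),\quad w_j=\operatorname{fl}(u_j-\beta_{j-1}v_{j-1}),\quad \alpha_j=\operatorname{fl}(v_j^Tw_j),\quad z_j=\operatorname{fl}(w_j-\alpha_jv_j),
$$
followed by $(\beta_j,v_{j+1})=\operatorname{normalize}(z_j)$.

The errors in $\operatorname{fl}(Ax)$, $\operatorname{fl}(x-\alpha y)$ and $\operatorname{fl}(x^Ty)$ are arbitrary, subject to the bounds $\varepsilon\|A\|\|x\|$, $\varepsilon(\|x\|+|\alpha|\|y\|)$ and $\varepsilon\|x\|\|y\|$. Normalizing $z\neq 0$ returns $\beta>0$ and $v$ with $\|\beta v-z\|\le\varepsilon\|z\|$ and $|v^Tv-1|\le\varepsilon$. By a *run* we mean such a computation with $A\ne0$, $0<\varepsilon\le1/(100k)$ and $\beta_1,\dots,\beta_k>0$.

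Let $T_j$ be the tridiagonal matrix of the first $j$ steps, and define the $(k+1)\times k$ matrices
$$T=\operatorname{col}(T_k,\beta_ke_k^T),\qquad J=\operatorname{col}(I_k,0).$$
For symmetric $B$ and a matrix $W$ with $k+1$ columns, put
$$\operatorname{res}(B,W)=BWJ-WT .$$
A *frame* is a matrix with $k+1$ orthonormal columns. Exact Lanczos on $B$ from a unit vector $w$ returns $T$ if and only if $\operatorname{res}(B,W)=0$ for some frame with first column $w$.

### 2.2. The dilation

Write $V^TV=I+R+R^T$ with $R$ strictly upper triangular, and let $K=R(I+R)^{-1}$. Then $K^{k+1}=0$ and $I-K=(I+R)^{-1}$. Chen's dilation, which iterates a construction of Paige [Pai09], is
$$
\hat V=[\hat v_1,\dots,\hat v_{k+1}]=\operatorname{col}\bigl(V(I-K),\,V(I-K)K,\,\dots,\,V(I-K)K^k\bigr).
$$

**Proposition 2.1** ([Che26]). *The matrix $\hat V$ is a frame with $\hat v_1=e_1\otimes\bar v_1$. There is a number $0<\delta\lesssim_k\varepsilon\|A\|$ such that*

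(a) *$\|\operatorname{res}(A,V)\|\le\delta$;*

(b) *$E:=\operatorname{res}(\hat A,\hat V)$ satisfies $\|E\|_F\le\delta$;*

(c) *for $j\le k$ and every unit eigenvector $y$ of $T_j$,*
$$\bigl|\bar v_{j+1}^T[\bar v_1,\dots,\bar v_j]\,y\bigr|\cdot\beta_j|e_j^Ty|\le\delta .$$

The first sentence and parts (a) and (b) are Lemmas 5.3, 5.1 and 5.6 of [Che26]. Part (c) is Paige's theorem for the normalized vectors. Its left side is $|y^T\bar M_jy|$, where $\bar M_j$ is the matrix bounded in [Che26, Corollary 5.2]. We fix $\delta$ for the rest of the paper.

## 3. Spectral measures of the Lanczos vectors

We first restate Paige's theorem as a description of the columns of $R$.

**Lemma 3.1.** *For $j\le k+1$, there are unit vectors $y_l\in\mathbb R^k$ supported on the first $j-1$ coordinates, and reals $\kappa_l,\mu_l$, such that $Re_j=\sum_{l<j}\kappa_lJy_l$. With $r_l=\|(T-\mu_lJ)y_l\|$, they satisfy*
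$$
|\kappa_l|\le\sqrt k,\qquad|\kappa_l|\,r_l\le\delta,\qquad\|(\hat A-\mu_l)\hat VJy_l\|\le r_l+\delta .
$$

*Proof.* The first column of $R$ is zero. For $j\ge2$, expand $[\bar v_1,\dots,\bar v_{j-1}]^T\bar v_j$, which has norm at most $\sqrt k$, in orthonormal eigenvectors of $T_{j-1}$. Let $\mu_l$ be the eigenvalues, and pad the eigenvectors with zeros to get $y_l$. Then $r_l=\beta_{j-1}|e_{j-1}^Ty_l|$, so the last two bounds follow from Proposition 2.1(c) and (b). ∎

Greenbaum [Gre89, §8] compared the components of the computed vectors with those of her model under a separation assumption. The next result is an analog for the dilation that needs no separation.

**Theorem 3.2 (Comparison of spectral measures).** *For every 1-Lipschitz $f:\mathbb R\to\mathbb R$ and every $j\le k+1$,*
$$
\bar v_j^Tf(A)\bar v_j-\hat v_j^Tf(\hat A)\hat v_j=2\,\hat v_j^Tf(\hat A)\hat VRe_j ,
$$
*and this number has modulus at most $4k^{3/2}\delta$.*

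*Proof.* Let $H=V^Tf(A)V$ and $\hat H=\hat V^Tf(\hat A)\hat V$. Summing over the blocks of $\hat V$ and using $K^{k+1}=0$ gives
$$\hat H-K^T\hat HK=(I-K)^TH(I-K).$$
Multiply by $(I+R)^T$ on the left and by $I+R$ on the right. This gives
$$H=(I+R)^T\hat H(I+R)-R^T\hat HR=\hat H+R^T\hat H+\hat HR ,$$
and the diagonal of this equation is the stated identity.

In Lemma 3.1, each $\hat VJy_l$ is orthogonal to $\hat v_j$. Hence
$$
|\hat v_j^Tf(\hat A)\hat VJy_l|\le\|(f(\hat A)-f(\mu_l))\hat VJy_l\|\le\|(\hat A-\mu_l)\hat VJy_l\|\le r_l+\delta .
$$
Finally, $2\sum_l|\kappa_l|(r_l+\delta)\le2k(1+\sqrt k)\delta\le 4k^{3/2}\delta$. ∎

**Corollary 3.3.** *Let $\mathcal U\subseteq\operatorname{spec}(A)$ be nonempty and let $h>0$. If $\mathcal U'\subseteq\operatorname{spec}(A)$ contains every eigenvalue at distance less than $h$ from $\mathcal U$, then*
$$\|\hat P_{\mathcal U}\hat V\|_F^2\le\|V\|^2\operatorname{rank}P_{\mathcal U'}+8k^{5/2}\delta/h .$$

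*Proof.* Let $f(x)=\max\{0,h-\operatorname{dist}(x,\mathcal U)\}$, so that $hP_{\mathcal U}\preceq f(A)\preceq hP_{\mathcal U'}$. Sum Theorem 3.2 over $j$, divide by $h$, and use $\|P_{\mathcal U'}V\|_F^2\le\|V\|^2\operatorname{rank}P_{\mathcal U'}$. ∎

## 4. A lower bound for every model

Let $\nu(\lambda,\tau)$ be the number of singular values of $T-\lambda J$ that are at most $\tau$. It counts how many times the run has found $\lambda$ with residual at most $\tau$. If $\lambda$ is simple and well separated, each of these needs its own copy of $A$.

**Lemma 4.1.** *Let $\lambda$ be a simple eigenvalue of $A$ at distance at least $\gamma$ from the others. If $m<\nu(\lambda,\tau)$, then $\eta_m\ge\gamma-\tau$.*

*Proof.* Suppose that $W$ is a frame with $\operatorname{res}(I_m\otimes A+\Delta,W)=0$. There is a subspace of dimension greater than $m$ on which $\|(T-\lambda J)y\|\le\tau\|y\|$. It contains a unit vector $y$ for which $x=WJy$ is orthogonal to the $m$-dimensional kernel of $I_m\otimes A-\lambda$. Then
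$$\gamma\le\|(I_m\otimes A-\lambda)x\|=\|W(T-\lambda J)y-\Delta x\|\le\tau+\|\Delta\| .\qquad∎$$

The main step is to show that a large $\|V\|$ forces some eigenvalue to have been found many times.

**Lemma 4.2.** *Suppose that the distinct eigenvalues of $A$ are at least $\gamma\ge\delta$ apart. Let $\tau=\sqrt{\delta\gamma}$ and $\nu=\max_{\lambda\in\operatorname{spec}(A)}\nu(\lambda,\tau)$. Then*
$$\|V\|^2-\nu-1\lesssim_k\sqrt{\delta/\gamma}.$$

*Proof.* Put $\zeta=\sqrt{\delta/\gamma}=\delta/\tau=\tau/\gamma$. In this proof $O(\zeta)$ denotes a term of norm $\lesssim_k\zeta$. Since $\|V\|^2\le k+1$, we may assume that $\zeta$ is below any fixed inverse polynomial in $k$.

For each eigenvalue $\lambda$, let $Y_\lambda$ hold the right singular vectors of $T-\lambda J$ whose singular values are at most $\tau$. Set $\Pi_\lambda=JY_\lambda Y_\lambda^TJ^T$ and $\Pi=\sum_\lambda\Pi_\lambda$.

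*Step 1: $\Pi$ is nearly a projector.* By Proposition 2.1, both $(A-\lambda)V\Pi_\lambda$ and $(\hat A-\lambda)\hat V\Pi_\lambda$ have norm $\lesssim_k\tau$. Therefore
$$
V\Pi_\lambda=P_\lambda V\Pi_\lambda+O(\zeta),\qquad\hat V\Pi_\lambda=\hat P_\lambda\hat V\Pi_\lambda+O(\zeta).\tag{4.1}
$$
Since $\hat V$ is a frame, the second relation gives $\Pi_\lambda\Pi_{\lambda'}=O(\zeta)$ for $\lambda\ne\lambda'$. The range of $J$ cannot contain $k+1$ nearly orthogonal unit vectors, so at most $k$ of the $\Pi_\lambda$ are nonzero. It follows that $(I-\Pi)\Pi_\lambda=O(\zeta)$ and $\Pi^2=\Pi+O(\zeta)$.

*Step 2: orthogonality is kept off the range of $\Pi$.* Consider a term $\kappa_lJy_l$ from Lemma 3.1. By the last bound there, some eigenvalue $\lambda$ is within $r_l+\delta$ of $\mu_l$. Then $\|(T-\lambda J)y_l\|\le2r_l+\delta$, and so
$$\|(I-\Pi_\lambda)\kappa_lJy_l\|\le|\kappa_l|(2r_l+\delta)/\tau\le(2+\sqrt k)\zeta .$$
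Together with Step 1, this gives
$$(I-\Pi)R=O(\zeta).\tag{4.2}$$
Hence $(I-\Pi)V^TV(I-\Pi)=(I-\Pi)^2+O(\zeta)$, and $\|V(I-\Pi)\|^2\le1+O(\zeta)$.

*Step 3: the size of $V\Pi_\lambda$.* Apply Theorem 3.2 with $f(x)=\max\{0,\gamma-|x-\lambda|\}$ and sum over $j$. Since $f(\hat A)=\gamma\hat P_\lambda$,
$$|\operatorname{tr}(\hat V^T\hat P_\lambda\hat VR)|\lesssim_k\delta/\gamma\le\zeta .$$
By (4.1), $\hat V^T\hat P_\lambda\hat V\Pi=\Pi_\lambda+O(\zeta)$. With (4.2), this gives $\hat V^T\hat P_\lambda\hat VR=\Pi_\lambda R+O(\zeta)$. Therefore
$$\|V\Pi_\lambda\|^2\le\|V\Pi_\lambda\|_F^2=\operatorname{tr}\Pi_\lambda+2\operatorname{tr}(\Pi_\lambda R)\le\nu+O(\zeta).$$

*Step 4: assembling the pieces.* By Step 1, $I=\sum_\lambda\Pi_\lambda+(I-\Pi)^2+O(\zeta)$. Using (4.1),
$$VV^T=\sum_\lambda P_\lambda V\Pi_\lambda V^TP_\lambda+V(I-\Pi)^2V^T+O(\zeta).$$
The sum is block diagonal, so by Step 3 its norm is at most $\nu+O(\zeta)$. By Step 2, the next term has norm at most $1+O(\zeta)$. ∎

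**Theorem 4.3 (Lower bound).** *Fix $\theta\in(0,1)$. There is $\gamma_0\lesssim_k\varepsilon\|A\|$ with the following property. If $n\ge2$ and the eigenvalues of $A$ are simple with smallest gap $\gamma\ge\gamma_0$, then for every run*
$$\eta_m\ge\gamma/2\qquad\text{whenever}\qquad m\le\|V\|^2-1-\theta .$$

*Proof.* Choose $\gamma_0\ge4\delta$ so that Lemma 4.2 gives $\|V\|^2<\nu+1+\theta$. Then $m<\nu$ and $\tau\le\gamma/2$, and Lemma 4.1 applies. ∎

**Remark 4.4.** The proof does not use the starting vector of the model, so the bound also holds if that vector may be chosen freely. Some assumption on the spectrum is needed. For $A=I_n$ with $n>k$, errors in the inner products can produce $v_j=e_1$ for all $j$ and $T=J+O(\varepsilon)$. Then $\|V\|^2=k+1$, but $\eta_1=O(\varepsilon)$.

## 5. A backward model with few copies

### 5.1. Approach sketch

A frame fits into $m$ copies of $A$ if its component along each eigenvalue has rank at most $m$ times the multiplicity. Corollary 3.3 bounds the squared Frobenius norms of the components of $\hat V$, and we must turn this into a bound on ranks. Discarding their small singular values is not enough, because restoring orthonormality can then make the residual far larger than $\delta$.

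We divide the spectrum into short cells of two kinds. For a cell that is far from the others, we reduce the rank by a rotation that nearly commutes with $\hat A$ (Section 5.4). For a cell with many eigenvalues, we can afford to set aside three dimensions. What remains can be replaced by converged vectors (Section 5.5), which we distribute among nearby cells (Section 5.6). The rotation moves the starting vector, and Section 5.3 shows that this can be undone without another copy.

### 5.2. Cells

For a set $c$ of eigenvalues, let $\gamma_c$ be its distance from the rest of the spectrum.

**Lemma 5.1.** *Let $L\ge1$, let $s\ge2$ be an integer, and put $D=2s(L+2)^s\delta$. Then $\operatorname{spec}(A)$ can be partitioned into cells of diameter at most $D$, each of which is either*

- crowded: *it has at least $s$ elements, or*
- isolated: *it has fewer than $s$ elements, and $\gamma_c\ge L(\delta+\operatorname{diam}c)$.*

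*Proof.* Start from singletons. While some cell $c$ is neither crowded nor isolated, merge it with a neighboring cell at distance $\gamma_c$.

By induction, a cell with $i$ elements satisfies $\delta+\operatorname{diam}\le(L+2)^{i-1}\delta$. Indeed, after $c$ is merged with $c'$, the left side is at most $(1+L)(\delta+\operatorname{diam}c)+\operatorname{diam}c'$, and both parts have at most $i-1$ elements. Every gap is closed from a cell with fewer than $s$ elements, so it is shorter than $(L+2)^s\delta$.

At the end, cut each crowded cell into groups of between $s$ and $2s-1$ consecutive eigenvalues. ∎

Given any partition into cells of diameter at most $D$, choose $\lambda_c\in c$ and put
$$n_c=\operatorname{rank}P_c,\qquad A'=\sum_c\lambda_cP_c,\qquad\hat A'=I_{k+1}\otimes A' .$$
Then $\|A-A'\|\le D$.

### 5.3. Compression and the starting vector

**Lemma 5.2.** *Consider any partition into cells of diameter at most $D$. Let $B=\sum_c\lambda_cQ_c$, where the $Q_c$ are orthogonal projectors that sum to the identity. Let $W$ be a frame and $U$ an orthogonal matrix such that, for every cell,*
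$$\operatorname{rank}(Q_cW)\le mn_c,\qquad\|Q_cWe_1\|=\|\hat P_cU\hat v_1\| .$$
*Then*
$$\eta_m\le2\|\operatorname{res}(B,W)\|+2D+\pi\|[\hat A',U]\| .$$

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_c)$. Let $a$ and $a'$ be the vectors with entries $a_c=\|P_c\bar v_1\|$ and $a'_c=\|\hat P_cU\hat v_1\|$.

*Step 1: moving the weights within one copy.* We construct an orthogonal matrix $O$ with
$$Oa=a',\qquad\|[\Lambda,O]\|\le\tfrac\pi2\|[\hat A',U]\| .\tag{5.1}$$
For $0\le t\le\pi/2$, let
$$x(t)=\begin{bmatrix}\cos t\;\hat v_1\\ \sin t\;U\hat v_1\end{bmatrix},\qquad\Omega=\begin{bmatrix}0&-U^T\\U&0\end{bmatrix},$$
so that $\dot x=\Omega x$. Put $x_c(t)=(I_2\otimes\hat P_c)x(t)$ and $a_c(t)=\|x_c(t)\|$. Then $a(0)=a$ and $a(\pi/2)=a'$. We omit the cells with $a_c=a_c'=0$, on which $O$ will be the identity.

For $0<t<\pi/2$, let $X(t)$ have the orthonormal columns $x_c(t)/a_c(t)$. It extends continuously to the endpoints, since a column with $a_c=0$ or $a'_c=0$ is constant. We have $x(t)=X(t)a(t)$ and $\dot a=X^T\dot x$. Hence $\dot a(t)=\Omega_0(t)a(t)$, where $\Omega_0=X^T\Omega X$ is skew-symmetric. Since $(I_2\otimes\hat A')X=X\Lambda$,
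$$\|[\Lambda,\Omega_0]\|=\|X^T[I_2\otimes\hat A',\Omega]X\|\le\|[\hat A',U]\| .$$
The solution of $\dot O=\Omega_0O$ with $O(0)=I$ is orthogonal and maps $a$ to $a(t)$. Integrating $\frac{d}{dt}(O^T\Lambda O)=O^T[\Lambda,\Omega_0]O$ shows that $O=O(\pi/2)$ satisfies (5.1).

*Step 2: embedding in $m$ copies.* Choose unit vectors $p_c\in\operatorname{range}(I_m\otimes P_c)$ with $e_1\otimes P_c\bar v_1=a_cp_c$, and let $\Psi$ have columns $p_c$. By the rank assumption, $\operatorname{range}(Q_cW)$ embeds isometrically in $\operatorname{range}(I_m\otimes P_c)$, and we can send $Q_cWe_1$ to $a'_cp_c$. These embeddings carry $W$ to a frame $W_1$ with first column $\Psi a'$ and
$$\|\operatorname{res}(I_m\otimes A',W_1)\|=\|\operatorname{res}(B,W)\| .$$
Multiply $W_1$ by the orthogonal matrix $I+\Psi(O^T-I)\Psi^T$, whose commutator with $I_m\otimes A'$ has norm $\|[\Lambda,O]\|$. The result is a frame $W_2$ with first column $e_1\otimes\bar v_1$. Its residual $Z=\operatorname{res}(I_m\otimes A,W_2)$ satisfies
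$$\|Z\|\le\|\operatorname{res}(B,W)\|+\|[\Lambda,O]\|+D .$$

*Step 3: removing the residual.* We use the correction of [Che26, §5.4]. Let $W_3=W_2J$. Since $W_3^TZ$ is symmetric, so is
$$\Delta=-ZW_3^T-W_3Z^T(I-W_3W_3^T).$$
Moreover, $\Delta W_3=-Z$ and $\|\Delta\|\le2\|Z\|$. ∎

### 5.4. Isolated cells

**Lemma 5.3.** *Fix $\theta\in(0,1)$, and let $m\ge\|V\|^2+\theta$ be an integer. There is $L$, depending only on $k$ and $\theta$, with $32k^{5/2}/\theta\le L\lesssim_k1$ and the following property. For a partition as in Lemma 5.1, there is an orthogonal $U$ such that*
$$\|U-I\|\le\frac1{4(k+1)},\qquad\|[\hat A',U]\|\lesssim_kD,$$
*and $\operatorname{rank}(\hat P_cU\hat V)\le mn_c$ for every isolated cell $c$.*

*Proof.* Assume $L\ge32k^{5/2}/\theta$. The hidden constants below do not depend on $L$, which we fix in Step 4. Sums run over isolated cells.

*Step 1: counting directions.* Put $\sigma=\sqrt{\theta/(4k)}$. Let $\nu_c$ be the number of singular values of $\hat P_c\hat VJ$ whose square exceeds $1-\sigma^2$. Corollary 3.3 with $\mathcal U=\mathcal U'=c$ and $h=L\delta$ gives
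$$\nu_c\le\|\hat P_c\hat V\|_F^2+k\sigma^2\le(m-\theta)n_c+\theta/4+\theta/4<mn_c .$$
Both ends are integers, so $\nu_c+1\le mn_c$.

*Step 2: reducing the rank to $\nu_c+1$.* Let $\Gamma_c$ be the inverse of $\hat A-\lambda_c$ on the range of $I-\hat P_c$, extended by zero. Then $\|\Gamma_c\|\le1/\gamma_c$. If $\nu_c=k$, set $\Theta_c=0$. Otherwise, let $Y_c$ hold the other $k-\nu_c$ right singular vectors of $\hat P_c\hat VJ$, and put $Z_c=(T-\lambda_cJ)Y_c$. By the definition of $E$,
$$\hat VZ_c=(\hat A-\lambda_c)\hat VJY_c-EY_c .\tag{5.2}$$
Therefore
$$G_c:=\Gamma_c\hat VZ_c=(I-\hat P_c)\hat VJY_c-\Gamma_cEY_c$$
has smallest singular value at least $\sigma-1/L\ge\sigma/2$. In particular, $G_c$ and $Z_c$ have full column rank. With $G_c^+$ the pseudoinverse, set
$$\Theta_c=\hat P_c\hat VZ_cG_c^+,\qquad S=I-\sum_c\Theta_c\Gamma_c .$$
Then $\hat P_cS\hat VZ_c=\hat P_c\hat VZ_c-\Theta_cG_c=0$. So, for every isolated cell,
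$$\operatorname{rank}(\hat P_cS\hat V)\le(k+1)-(k-\nu_c)\le mn_c .\tag{5.3}$$

*Step 3: bounds on $S$.* By (5.2), $\|\Theta_c\|_F\le2\rho_c/\sigma$, where
$$\rho_c=\|\hat P_cE\|_F+\operatorname{diam}(c)\,\|\hat P_c\hat V\|_F .$$
Since $\|E\|_F\le\delta$ and $\|\hat V\|_F^2=k+1$, the definition of an isolated cell gives
$$\sum_c\rho_c^2\le2(k+2)D^2,\qquad\sum_c\rho_c^2/\gamma_c^2\le2(k+2)/L^2 .$$
These bounds do not depend on the number of cells. The $\Theta_c$ have mutually orthogonal ranges, so $\|S-I\|\lesssim_k1/L$. Since $\hat A'\Theta_c=\lambda_c\Theta_c$,
$$[\hat A',S]=\sum_c\Theta_c(I-\hat P_c)+(S-I)(\hat A-\hat A'),$$
and hence $\|[\hat A',S]\|\lesssim_kD$.

*Step 4: replacing $S$ by a rotation.* Let $Q$ be the orthogonal projector onto the sum of the spaces $\operatorname{range}(\hat P_cS\hat V)$ over all cells, crowded ones included. It commutes with $\hat A'$. For $L$ a large enough polynomial in $k$, we may define
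$$\Xi=S^{-1}Q+S^T(I-Q),\qquad U^T=\Xi\,(\Xi^T\Xi)^{-1/2},$$
with $\|S-I\|\le1/2$ and $\|\Xi^T\Xi-I\|\le1/2$. Expand $S^{-1}$ and the inverse square root in power series about $I$, and use $\|[\hat A',X^j]\|\le j\|X\|^{j-1}\|[\hat A',X]\|$. By Step 3, this gives $\|U-I\|\lesssim_k1/L$ and $\|[\hat A',U]\|\lesssim_kD$. Fix $L$ so that $\|U-I\|\le1/(4(k+1))$.

The two terms of $\Xi$ have orthogonal ranges, so $\Xi^T\Xi$ commutes with $Q$. Hence $U^T$ maps $\operatorname{range}Q$ onto $S^{-1}\operatorname{range}Q$, which contains $\operatorname{range}\hat V$. Thus $\operatorname{range}(U\hat V)\subseteq\operatorname{range}Q$, and (5.3) gives the rank bound. ∎

### 5.5. Splitting off converged vectors

Suppose that an invariant subspace is orthogonal to the first column and the last two columns of a frame. The next lemma replaces the part of the frame in that subspace by converged vectors, each of which occupies one dimension.

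**Lemma 5.4.** *Let $B$ be symmetric, and let $W$ be a frame with $\|\operatorname{res}(B,W)\|\le\rho$. Let $Q$ be an orthogonal projector that commutes with $B$ and annihilates columns $1$, $k$ and $k+1$ of $W$. Then there are orthonormal $y_1,\dots,y_q\in\mathbb R^k$ with $0\le q<k$, reals $\mu_1,\dots,\mu_q$, and a square matrix $X$ such that*
$$\|(T-\mu_lJ)y_l\|\lesssim_k\rho,\qquad\|QWJy_l\|^2\ge1-\frac1{2k}.$$
*Moreover, with $Y=[y_1,\dots,y_q]$, the matrix*
$$W'=\operatorname{col}\bigl((I-Q)WX,\ Y^TJ^T\bigr)$$
*is a frame with first column $\operatorname{col}(We_1,0)$, and*
$$\|\operatorname{res}(\operatorname{diag}(B,\mu_1,\dots,\mu_q),W')\|\lesssim_k\rho .$$

*Proof.* Put $Z=\operatorname{res}(B,W)$, $H=QWJ$ and $N=H^TH$. Then $0\preceq N\preceq I$ and $Ne_1=Ne_k=0$. Since $QWe_{k+1}=0$, we have $BH-HT_k=QZ$. Multiplying by $H^T$ and subtracting the transpose gives
$$[T_k,N]=H^TZ-Z^TH,\qquad\text{so}\qquad\|[T_k,N]\|\le2\rho .$$

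The matrix $N$ has at most $k-1$ nonzero eigenvalues. So $(1-\frac1{2k},1)$ contains an interval $(t_0,t_1)$ of length $1/(2k^2)$ that is free of them. Define
$$
g(t)=\begin{cases}(1-t)^{-1/2},&t\le t_0,\\0,&t\ge t_1,\end{cases}\qquad
h(t)=\begin{cases}0,&t\le t_0,\\1,&t\ge t_1.\end{cases}
$$
On $\operatorname{spec}(N)$, the values and divided differences of $g$ and $h$ have modulus $\lesssim_k1$. In an eigenbasis of $N$, each entry of $[T_k,g(N)]$ is zero or is the corresponding entry of $[T_k,N]$ times a divided difference. The same holds for $h$. Hence
$$\|[T_k,g(N)]\|+\|[T_k,h(N)]\|\lesssim_k\rho .\tag{5.4}$$

Let $X=\operatorname{diag}(g(N),1)$. Let $Y$ be an orthonormal basis of the range of the projector $h(N)$ for which $M=Y^TT_kY$ is diagonal, and let $\mu_l=M_{ll}$. Then $y_l^TNy_l\ge t_1$, which gives the bound on $\|QWJy_l\|$. Also $e_1^TY=e_k^TY=0$, so $q<k$ and
$$TY-JYM=J(I-h(N))T_kY=J[T_k,h(N)]Y .$$
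By (5.4), this has norm $\lesssim_k\rho$.

The Gram matrix of $(I-Q)W$ is $I-\operatorname{diag}(N,0)$. Since $(1-t)g(t)^2+h(t)=1$ on $\operatorname{spec}(N)$, the matrix $W'$ is a frame. Its first column is as stated because $g(N)e_1=e_1$.

Finally, $g(N)e_k=e_k$ gives $Tg(N)-XT=J[T_k,g(N)]$. The two blocks of the residual of $W'$ are therefore
$$(I-Q)\bigl(Zg(N)+WJ[T_k,g(N)]\bigr)\qquad\text{and}\qquad MY^T-Y^TT_k ,$$
and both have norm $\lesssim_k\rho$. ∎

### 5.6. The backward theorem

We use Hall's theorem [Hal35] in the following form. Suppose that finitely many items each have a set of allowed bins, and that the bins have nonnegative integer capacities. An assignment respecting the capacities exists if, for every set of items, the bins allowed for at least one of them have total capacity at least the size of the set.

**Theorem 5.5 (Backward model with few copies).** *Fix $\theta\in(0,1)$. For every symmetric $A$, every run, and every integer $m\ge\|V\|^2+\theta$,*
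$$\eta_m\lesssim_k\varepsilon\|A\| .$$
*The hidden exponent of $k$ is $O(1/\theta)$.*

*Proof.* Take $s=\lceil5/\theta\rceil$, and take $L$, the partition and $U$ from Lemmas 5.1 and 5.3. Then $L\delta\le D\lesssim_k\delta$. The exponent in this bound is $O(s)$, and all other exponents in the argument are absolute.

The frame $W=U\hat V$ satisfies
$$\|\operatorname{res}(\hat A',W)\|\le\delta+D+\|[\hat A',U]\|\lesssim_kD .$$
For each crowded cell $c$, take the subspace of $\operatorname{range}\hat P_c$ that is orthogonal to columns $1$, $k$ and $k+1$ of $W$. Let $Q$ project onto the sum of these subspaces, and apply Lemma 5.4 with $B=\hat A'$. The rank of $\hat P_c(I-Q)WX$ is at most $3$ if $c$ is crowded, and at most $mn_c$ if $c$ is isolated. It remains to find room for $y_1,\dots,y_q$.

We have $\|(\hat A'-\mu_l)WJy_l\|\lesssim_kD$. So there is $r\lesssim_kD$ such that at most $1/(2k)$ of the squared norm of $WJy_l$ lies in cells with $|\lambda_c-\mu_l|>r$. By Lemma 5.4, at most $1/(2k)$ lies in isolated cells. Allow the index $l$ to use the crowded cells with $|\lambda_c-\mu_l|\le r+3D$, and give a crowded cell the capacity $mn_c-3$.

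To check Hall's condition, let $\mathcal I$ be a nonempty set of indices; since $q<k$, this forces $k\ge2$. Let $\mathcal U$ be the union of the crowded cells with $|\lambda_c-\mu_l|\le r$ for some $l\in\mathcal I$. Then $\|\hat P_{\mathcal U}WJy_l\|^2\ge1-1/k$ for $l\in\mathcal I$. In particular $\mathcal U$ is nonempty. As the $y_l$ are orthonormal,
$$|\mathcal I|-1\le\|\hat P_{\mathcal U}W\|_F^2\le\|\hat P_{\mathcal U}\hat V\|_F^2+2(k+1)\|U-I\|\le\|\hat P_{\mathcal U}\hat V\|_F^2+\tfrac12 .$$

Let $\mathcal U'$ be the union of the cells at distance less than $L\delta$ from $\mathcal U$. None of these cells is isolated. Each is allowed for some $l\in\mathcal I$, because $r+2D+L\delta\le r+3D$. Corollary 3.3 and $\theta n_c\ge5$ now give
$$
|\mathcal I|\le2+(m-\theta)\sum_{c\subseteq\mathcal U'}n_c\le\sum_{c\subseteq\mathcal U'}(mn_c-3).
$$
So there is an assignment $l\mapsto c(l)$ that respects the capacities.

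Replacing each $\mu_l$ by $\lambda_{c(l)}$ changes the residual of $W'$ by at most $r+3D$. The matrix $\operatorname{diag}(\hat A',\lambda_{c(1)},\dots,\lambda_{c(q)})$, the frame $W'$ and the rotation $U$ now satisfy the hypotheses of Lemma 5.2. Hence $\eta_m\lesssim_kD\lesssim_k\varepsilon\|A\|$. ∎

Taking $\theta=1/2$ gives the following special case, with absolute constants.

**Corollary 5.6.** *For every symmetric $A$ and every run with $\|V^TV-I\|\le1/2$, we have $\eta_2\lesssim_k\varepsilon\|A\|$.*

## 6. Examples

In this section $O(\cdot)$ hides only absolute constants.

### 6.1. The thresholds are optimal

Theorem 4.3 is false for $\theta=0$. Take $A=\operatorname{diag}(1,0)$, $v_1=e_1$ and $k=1$, and let the inner product return $\alpha_1=1-\varepsilon$. Then $\beta_1=\varepsilon$ and $v_2=e_1$, so $\|V\|^2=2$. However, $\Delta=\varepsilon\left[\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right]$ shows that $\eta_1\le2\varepsilon$.

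For the other threshold, recall Simon's theorem [Sim84]: while the loss of orthogonality is below about $\sqrt\varepsilon$, the matrix $T_k$ is a compression of $A$ itself, up to the rounding level. Beyond this point, a single rounding error can rule out every accurate model with one copy.

**Proposition 6.1.** *There is a $3\times3$ matrix $A$ with eigenvalues $0,1,2$ such that, for $0<\varepsilon\le1/200$ and $\sqrt\varepsilon\le\omega\le1/2$, some run with $k=2$ has*
$$\|V\|^2=1+\omega+O(\varepsilon),\qquad\omega^2=O(\eta_1+\varepsilon).$$

*Proof.* Let $A=I+N$ with $N=e_2e_3^T+e_3e_2^T$. Let $t=(\varepsilon/\omega)\sqrt{1-\omega^2}$ and $v_1=(\sqrt{1-t^2},0,t)^T$. Then $w_1=v_1+te_2$ and $v_1^Tw_1=1$. Let this inner product return $\alpha_1=1-\varepsilon$, and let every other operation be exact.

We get $z_1=\varepsilon v_1+te_2$, so
$$\beta_1=\varepsilon/\omega\le\sqrt\varepsilon,\qquad v_2=\omega v_1+\sqrt{1-\omega^2}\,e_2 .$$
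Since $\omega t\le\varepsilon$, the second step gives
$$\alpha_2=1+O(\varepsilon),\qquad z_2=\sqrt{1-\omega^2}\,e_3-\beta_1v_1+O(\varepsilon).$$
Hence $\beta_2^2=1-\omega^2+O(\varepsilon)$. Also $v_1^Tv_2=\omega$, $v_2^Tz_2=0$ and $v_1^Tz_2=-\beta_1\omega^2+O(\varepsilon)=O(\varepsilon)$. This gives the formula for $\|V\|^2$.

The frame $W$ of a model with one copy is a $3\times3$ orthogonal matrix. The symmetric matrix $M=W^T(N+\Delta)W$ has $T-J$ as its first two columns. Taking the trace gives $M_{33}=O(\|\Delta\|+\varepsilon)$. Therefore
$$\sqrt2-\sqrt3\,\|\Delta\|\le\|M\|_F\le\sqrt{2(1-\omega^2)}+O(\|\Delta\|+\varepsilon),$$
which gives $\omega^2=O(\|\Delta\|+\varepsilon)$. ∎

Fix $\omega$ and let $\varepsilon\to0$. Then $\eta_1$ stays bounded away from zero, although eventually $1\ge\|V\|^2-2\omega$. So Theorem 5.5 is false for every $\theta<0$, and the two copies in Corollary 5.6 cannot be reduced to one.

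### 6.2. The worst case away from breakdown

We now show that the number of copies can grow linearly in $k$ even when $n$ is large and no $\beta_j$ is small. The example starts from a tridiagonal matrix with many nearly equal eigenvalues, and merges them into one simple eigenvalue.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $0<b\le1/4$, and let $\ell\ge2$ and $k\ge2\ell$ be integers with*
$$C\ell b^{\ell-1}\le\varepsilon\le1/(100k).$$
*Then there are matrices $A$ of arbitrarily large dimension with $\|A\|=1+b^2$, and runs on them with $\beta_1=\dots=\beta_k=b$, such that $\eta_m\ge1/2$ for all $m<\lfloor k/\ell\rfloor-1$.*

*Proof.* Put $\xi=\ell b^{\ell-1}$, $\nu=\lfloor k/\ell\rfloor-1$ and $\lambda=1+b^2$, and take any $N>k$. Let $H$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $b$, whose diagonal equals $1-b^2$ at positions $\ell,2\ell,\dots,\nu\ell$ and is zero elsewhere.

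*Step 1: localized vectors.* Let $\Phi=[\phi_1,\dots,\phi_\nu]\in\mathbb R^{N\times\nu}$, where
$$\phi_p(j)=\Bigl(\frac{1-b^2}{1+b^2}\Bigr)^{1/2}b^{|j-p\ell|}.$$
As a sequence on $\mathbb Z$, each $\phi_p$ has unit norm. Direct substitution gives
$$(H-\lambda)\phi_p=(1-b^2)\sum_{p'\ne p}\phi_p(p'\ell)\,e_{p'\ell}-b\,\phi_p(0)\,e_1-b\,\phi_p(N+1)\,e_N .$$
So the absolute row and column sums of $(H-\lambda)\Phi$ are $O(\xi)$, and hence so is its norm.

For $d\ge1$ we have $\sum_{j\in\mathbb Z}b^{|j|+|j-d\ell|}\le(d\ell+2)b^{d\ell}$. Summing over $d$, and noting that the tails of $\phi_p$ outside $1,\dots,N$ have norm $O(b^\ell)$, we obtain
$$\|\Phi^T\Phi-I\|=O(\xi),\qquad\sum_{p\ne p'}\phi_p(i)\phi_{p'}(j)=O(\xi)\quad\text{for }|i-j|\le1 .$$
Let $P$ be the orthogonal projector onto $\operatorname{range}\Phi$, and let $a=\sum_p\phi_p$. It follows that
$$\|(H-\lambda)P\|=O(\xi),\qquad a_ia_j-P_{ij}=O(\xi)\quad\text{for }|i-j|\le1,\tag{6.1}$$
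and that every entry of $(H-\lambda)a$ is $O(\xi)$.

*Step 2: the matrix.* Let $Q$ be an orthonormal basis of $\ker P$, and define
$$A=\operatorname{diag}(\lambda,Q^THQ),\qquad X=[v_1,\dots,v_N]=\operatorname{col}(a^T,Q^T).$$
The matrix $H$ is the sum of a matrix of norm at most $2b$ and a positive semidefinite matrix of rank $\nu$. So it has no eigenvalue below $-2b$ and at most $\nu$ above $2b$. By (6.1), it is orthogonally similar to $\operatorname{diag}(\lambda I_\nu,Q^THQ)+O(\xi)$. Hence the spectrum of $Q^THQ$ lies in $[-2b,2b+O(\xi)]$. For $C$ large, $\lambda=\|A\|$ is therefore simple, and its distance from the other eigenvalues is at least $9/16-O(\xi)$.

*Step 3: the run.* We have
$$AX-XH=-\operatorname{col}\bigl(a^T(H-\lambda),\ Q^T(H-\lambda)P\bigr),\qquad X^TX=I+aa^T-P .$$
Put $\alpha_j=H_{jj}$ and $v_0=0$. By Step 1, $\|v_j\|^2=1+O(\xi)$ for all $j$, and for $j\le k$,
$$Av_j=bv_{j-1}+\alpha_jv_j+bv_{j+1}+O(\xi),\qquad v_j^Tv_{j+1}=O(\xi).$$

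Start from $v_1$, and let the first normalization leave it unchanged. Let the product with $A$ return $u_j=bv_{j-1}+\alpha_jv_j+bv_{j+1}$, and let both vector updates be exact. Then $w_j=\alpha_jv_j+bv_{j+1}$. Let the inner product return $\alpha_j$. Its error is $O(\xi)(\alpha_j+b)=O(\xi)\|w_j\|$. Then $z_j=bv_{j+1}$, and we let the normalization return $(b,v_{j+1})$. For $C$ large, all these errors are within the bounds of Section 2.1.

*Step 4: counting.* Since $(\nu+1)\ell\le k$, the rows of $\Phi$ after the $k$th form a matrix of norm $O(\xi)$. So the matrix $Y$ of the first $k$ rows satisfies $Y^TY=I+O(\xi)$ and $(T-\lambda J)Y=O(\xi)$. Thus $T-\lambda J$ has $\nu$ singular values of size $O(\xi)$. For $m<\nu$, Lemma 4.1 gives $\eta_m\ge9/16-O(\xi)\ge1/2$. ∎

For fixed $b$ and $\varepsilon\to0$, one can take $\ell\sim\log(1/\varepsilon)/\log(1/b)$. The resulting rate of one copy per $\ell$ steps is optimal up to a constant factor, in the following range.

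**Proposition 6.3.** *There is an absolute constant $d$ such that, if $\varepsilon\le(2k)^{-d}$ and $\beta_j\ge b\|A\|>0$ for all $j\le k$, then*
$$\eta_m\lesssim_k\varepsilon\|A\|\qquad\text{for all}\qquad m\ge3+\frac{2k\log(3/b)}{\log(1/\varepsilon)} .$$

*Proof.* In each eigenspace of $\hat A$, take the subspace orthogonal to $\hat v_1$, $\hat v_k$ and $\hat v_{k+1}$. Let $Q$ project onto the sum of these subspaces, and apply Lemma 5.4 to $\hat A$ and $\hat V$. Since $\|(\hat A-\mu_l)\hat VJy_l\|\lesssim_k\delta$, each $\mu_l$ is at distance $\lesssim_k\delta$ from an eigenvalue of $A$. Replace it by that eigenvalue.

Suppose that $\lambda$ is used $q_\lambda$ times. Then $T-\lambda J$ has $q_\lambda$ singular values that are $\lesssim_k\delta$, and hence at most $\sqrt\varepsilon\,\|A\|$ for $d$ large. All its singular values are at most $2\|A\|+\delta\le3\|A\|$. Its last $k$ rows form a triangular matrix with diagonal $\beta_1,\dots,\beta_k$. By the Cauchy–Binet formula, the product of its singular values is therefore at least $(b\|A\|)^k$.

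Thus $b^k\le3^k\varepsilon^{q_\lambda/2}$, which gives $q_\lambda\le m-3$. Now apply Lemma 5.2 with singleton cells, $D=0$ and $U=I$. ∎

The determinant count in this proof is a finite analog of the argument of Craig and Simon [CS83] for log-Hölder continuity of the density of states.
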